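# HOW FAR OPTIMAL TRANSPORT MATCHING CAN BE FROM THE COUNTERFACTUAL IN LINEAR GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fairness Through Matching (FTM) requires a model to agree on individuals paired by the optimal transport (OT) map. In a linear Gaussian structural equation model with coefficients shared by two groups, this map is known to be the causal counterfactual if the sensitive attribute rescales all noise terms by one factor. We determine what survives when the factors differ, for the population OT map with squared Euclidean cost. Suppose that $k$ of the $d$ noise terms are rescaled by one factor and the rest by another, with ratio at most $\kappa$. Consider classifiers that are linear within each group and satisfy the matching constraint exactly. Over all such models and classifiers, the worst-case probability that the counterfactual decision differs from the factual one is exactly

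$$\min\Big\{1,\ \frac2\pi\sum_{l=1}^{k}\arctan\Big(\tanh\frac{\log\kappa}{2d}\,\cot\frac{(2l-1)\pi}{2d}\Big)\Big\}.$$

For arbitrary factors within ratio $\kappa$, we determine the worst case to within $(\log\kappa)^3/(40\pi)$ in every dimension. It tends to one along $\kappa=1+\pi^2/\log d$, so the known guarantee is not stable uniformly in the dimension. Such examples must have ill-conditioned covariances, and we find the asymptotically sharp dependence on the condition number. The main tool is a sharp inequality for the polar factor of a matrix with positive eigenvalues and two distinct singular values.

## 1 INTRODUCTION

A common way to judge an automated decision is to ask whether the same person would have received it as a member of another sensitive group. Counterfactual fairness formalizes this question with a causal model (Kusner et al., 2017). Since such a model is rarely available, several methods replace the counterfactual person with a partner chosen by optimal transport (Black et al., 2020; De Lara et al., 2024).

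Fairness Through Matching (Anonymous, n.d.; see also Kim et al., 2025) trains a model to agree on these pairs. Proposition 3.4 of Anonymous (n.d.) gives the method a causal justification. In a linear Gaussian Structural Equation Model (SEM), the OT partner *is* the counterfactual, whatever the structural coefficients, provided that the noise covariances of the two groups are proportional.

Exact proportionality is a strong assumption. The sensitive attribute may widen the noise in income, for example, and leave the noise in age unchanged. One would hope that nearly proportional noise gives nearly counterfactual matches, again for all coefficients.

This paper determines how far that hope is justified. The OT map rotates the exogenous noise that the counterfactual holds fixed. The largest angle of this rotation determines both the counterfactual unfairness that FTM can miss and the accuracy that it can lose on linear tasks. We compute the worst case of this angle.

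**Main contributions**

1. When the noise scale factors take two values, we find the exact worst-case angle for every dimension, number of affected equations and bound on the ratio (Theorem 3.1). Acyclic SEMs approach it.
2. For arbitrary factors within ratio $\kappa$, we determine the worst-case angle to within $(\log\kappa)^3/40$ (Theorem 3.3).
3. Suppose that the feature covariance has condition number at most $K$, and let $n=\min\{d,\log K\}\to\infty$. We show that the worst-case angle first approaches $\pi$ at $\log\kappa\sim\pi^2/\log n$ (Theorem 3.4). At that point, for equally sized groups, exact matching can force *every* classifier to have error near $1/2$ on a task that a counterfactually fair linear classifier solves perfectly.

### 1.1 Related works and backgrounds

**Transport-based counterfactuals** De Lara et al. (2024) show that OT recovers a structural counterfactual that is the gradient of a convex function. De Lara & Ganassali (2025) compare OT with triangular and quantile-preserving maps, and Charpentier et al. (2023) use Gaussian OT for counterfactual estimation. Our question is the largest possible disagreement over a class of causal models in which the two maps need not coincide.

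**Polar factors and triangular matrices** Horn & Steinberg (1959) describe the eigenvalues of the polar factor of a matrix with a given spectrum, without constraining its singular values. Li (1997) bounds the effect of multiplicative perturbations on polar factors in the Frobenius norm. Our problem requires the operator norm.

The linearization of our problem at $\kappa=1$ is classical. It compares the Hermitian and skew-Hermitian parts of a matrix with real spectrum. Kahan (1973) proved a logarithmic bound, and the sharp cotangent sums appear in Gohberg & Krein (1970), Pokrzywa (1981) and Mathias (1993). In particular, the constant $c_d$ below is theirs. To our knowledge, the exact formula for finite $\kappa$ in general dimension is new.

We borrow from Gohberg and Krein the device of testing against a triangular matrix with rank-one Hermitian part. For $k=1$, our extremal rotation is one of the unitaries of Clark (1972). The Fourier argument in Section B.5 is a standard technique (cf. Davies, 1988).

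### 1.2 Preliminaries

**Notations** Throughout, $d\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Every invertible matrix is uniquely a product $UH$ with $U$ unitary and $H$ Hermitian positive definite. We call $U$ its *polar factor*. For a unitary $U$, let $\angle U\in[0,\pi]$ be the largest value of $|\operatorname{Arg}z|$ over its eigenvalues $z$.

**Structural equation model** An SEM $\mathsf M$ generates the features of group $s\in\{0,1\}$ by

$$\mathbf X_s=\mu_s+A\mathbf X_s+D_s^{1/2}\mathbf Z,\qquad \mathbf Z\sim\mathcal N(0,I_d).$$

Here $I-A$ is invertible, $D_0,D_1$ are positive diagonal matrices, and $\mathbf Z$ is independent of the sensitive attribute $S$. The SEM is acyclic if, for instance, $A$ is strictly lower triangular. Write $\mathbf x_s(\mathbf z)=(I-A)^{-1}(\mu_s+D_s^{1/2}\mathbf z)$, and let $\Sigma_s$ be the covariance of $\mathbf X_s$. The *scale factors* are the diagonal entries $\lambda_j$ of

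$$\Lambda=(D_1D_0^{-1})^{1/2},$$

and the *heterogeneity* of $\mathsf M$ is $\max_j\lambda_j/\min_j\lambda_j$. Proportional noise means heterogeneity one.

As in Anonymous (n.d.), the counterfactual keeps the standardized noise fixed: $\mathbf T^{\rm CF}(\mathbf x_0(\mathbf z))=\mathbf x_1(\mathbf z)$. Let $\mathbf T^{\rm OT}$ be the OT map from $\mathbf X_0$ to $\mathbf X_1$ for the squared Euclidean cost.

**Fairness measures** For a model $f$, define

$$\Delta{\rm OT}(f)=\mathbb E|f(\mathbf X_0,0)-f(\mathbf T^{\rm OT}(\mathbf X_0),1)|,\qquad \Delta{\rm CF}(f)=\mathbb E|f(\mathbf X_0,0)-f(\mathbf T^{\rm CF}(\mathbf X_0),1)|.$$

The FTM constraint with the population OT map is $\Delta{\rm OT}(f)\le\delta$. A classifier takes values in $\{0,1\}$. It is *linear* if each $f(\cdot,s)$ is the indicator of a halfspace, whose normal and offset may both depend on $s$.

## 2 THE COUNTERFACTUAL ANGLE

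Put $M=(I-A)^{-1}D_0^{1/2}$ and $G=M^\top M$, and let $O$ be the polar factor of $\Lambda G$. We call

$$\theta(\mathsf M)=\angle O$$

the **counterfactual angle**. Proposition 2.1, proved in Section B.1 of the Appendix, explains its role.

**Proposition 2.1.** *For every SEM, $\mathbf T^{\rm OT}(\mathbf x_0(\mathbf z))=\mathbf x_1(O\mathbf z)$. Moreover, the following hold with $\theta=\theta(\mathsf M)$ and any $\delta\ge0$.*

*(a) The maximum of $\Delta{\rm CF}(f)$ over linear classifiers with $\Delta{\rm OT}(f)\le\delta$ is $\min\{1,\delta+\theta/\pi\}$.*

*(b) Let $\mathbb P(S=0)=1/2$ and $Y=\mathbb I(u^\top\mathbf Z>0)$ for a unit vector $u$. Some linear classifier has zero error and $\Delta{\rm CF}=0$. However, with the minimum taken over all measurable classifiers,*

$$\max_{u}\ \min_{f:\,\Delta{\rm OT}(f)\le\delta}\mathbb P\big(f(\mathbf X_S,S)\ne Y\big)=\tfrac12\,(\theta/\pi-\delta)_+ .$$

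*(c) If $f$ is real-valued and $g_1(\mathbf z)=f(\mathbf x_1(\mathbf z),1)$ is Lipschitz, then $\Delta{\rm CF}(f)\le\Delta{\rm OT}(f)+(2\theta\,\mathbb E\|\nabla g_1(\mathbf Z)\|^2)^{1/2}$.*

For scalar $\Lambda$ we have $O=I$, which recovers the known coincidence of the two maps.

## 3 THE WORST CASE OF THE OPTIMAL MATCHING

We begin with an example (Section 3.1), solve the case of two scale factors (Section 3.2), and then allow arbitrary factors (Section 3.3). Section 3.4 considers related error criteria and costs.

### 3.1 An example with two features

Let $\sigma_0=\kappa^{-1/2}$ and $\sigma_1=\kappa^{1/2}$, and consider

$$X^{(1)}=\varepsilon\sigma_sZ_1,\qquad X^{(2)}=X^{(1)}/\varepsilon+Z_2 .$$

Then

$$\Lambda G=\begin{pmatrix}1+\varepsilon^2&\kappa^{1/2}\\ \kappa^{-1/2}&1\end{pmatrix},\qquad \tan\theta=\frac{\kappa^{1/2}-\kappa^{-1/2}}{2+\varepsilon^2}.$$

For small $\varepsilon$, the second feature dominates the cost, so OT nearly preserves its quantile. The counterfactual does not, because it changes the relative weights of $Z_1$ and $Z_2$. The angle tends to $\arcsin\frac{\kappa-1}{\kappa+1}$ as $\varepsilon\to0$. In higher dimensions, such effects can accumulate across many scales of variance.

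### 3.2 The exact answer for two scale factors

For $1\le k\le d-1$ and $\kappa\ge1$, define

$$\phi_l=\frac{(2l-1)\pi}{2d},\qquad \vartheta_l=2\arctan\Big(\tanh\frac{\log\kappa}{2d}\,\cot\phi_l\Big),\qquad \Theta_{d,k}(\kappa)=\sum_{l=1}^k\vartheta_l .$$

Since $\vartheta_{d+1-l}=-\vartheta_l$, we have $\Theta_{d,k}=\Theta_{d,d-k}$. This function of $\kappa$ is continuous and increasing, and it vanishes at $1$.

Let $\mathcal M_{d,k}(\kappa)$ be the class of SEMs in which $k$ scale factors equal $\kappa'\lambda$ and the other $d-k$ equal $\lambda$, for some $\lambda>0$ and $\kappa'\in[1,\kappa]$.

**Theorem 3.1** (Exact worst case). *For all $1\le k\le d-1$ and $\kappa\ge1$,*

$$\sup_{\mathsf M\in\mathcal M_{d,k}(\kappa)}\theta(\mathsf M)=\min\{\pi,\Theta_{d,k}(\kappa)\}.$$

*The supremum over the acyclic SEMs in this class is the same.*

Together with Proposition 2.1(a), this gives the formula in the abstract. For fixed $k$, the value $\Theta_{d,k}(\kappa)$ is at most

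$$2\sum_{l=1}^k\arctan\frac{\log\kappa}{(2l-1)\pi},$$

and it converges to this sum as $d\to\infty$. The amplification is thus governed by the number of affected equations.

Theorem 3.1 rests on the following matrix inequality.

**Theorem 3.2** (Sharp bound for polar factors). *Let $1\le k\le d-1$ and $\kappa\ge1$. Suppose that all eigenvalues of $C\in\mathbb C^{d\times d}$ are positive, and that its singular values are $\kappa$ ($k$ times) and $1$ ($d-k$ times).*

*(a) The polar factor $U$ of $C$ satisfies $\angle U\le\Theta_{d,k}(\kappa)$.*

*(b) There is such a matrix $C$, real and upper triangular, whose polar factor has the eigenvalues $e^{\pm i\Theta_{d,k}(\kappa)}$.*

For (a), we show that an extremal $C$ commutes with a triangular matrix having rank-one Hermitian part. This expresses the extremal angle through $k$ roots of an explicit polynomial, and Jensen's inequality bounds the contribution of each root. The proofs are in Sections B.2 and B.3.

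### 3.3 Arbitrary scale factors

Let $\theta^\star(d,\kappa)$ be the supremum of $\theta(\mathsf M)$ over SEMs with $d$ features and heterogeneity at most $\kappa$. Define

$$c_d=\frac1d\sum_{l\le d/2}\cot\phi_l .$$

Since $1/\phi-\cot\phi$ is bounded on $(0,\pi/2]$, we have $c_d=\pi^{-1}\log d+O(1)$.

**Theorem 3.3** (Arbitrary factors). *If the sorted scale factors of $\mathsf M$ are $\lambda_1\ge\dots\ge\lambda_d$, then*

$$\theta(\mathsf M)\le\sum_{k=1}^{d-1}\Theta_{d,k}(\lambda_k/\lambda_{k+1})\le c_d\log(\lambda_1/\lambda_d).$$

*Moreover, for all $d\ge2$ and $\kappa\ge1$,*

$$0\le\min\{\pi,c_d\log\kappa\}-\theta^\star(d,\kappa)\le\frac{(\log\kappa)^3}{40}.$$

For example, take $\kappa=2$ and $\delta=0$. The worst-case fraction of counterfactually changed linear decisions is about $11\%$ for $d=2$, $22\%$ for $d=10$ and $38\%$ for $d=100$.

The extremal SEMs have covariance eigenvalues of very different sizes. To quantify the need for this, define $\theta^\star(d,\kappa,K)$ by also requiring that $\Sigma_0$ have condition number at most $K\in[1,\infty]$.

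**Theorem 3.4** (Sharp threshold). *For finite $K$ and every $d$,*

$$\theta^\star(d,\kappa,K)\le\frac{\log\kappa}{\pi}\Big(1+\log\big(1+\log(\kappa K)\big)\Big).$$

*Along any sequence with $n=\min\{d,\log K\}\to\infty$ and $\log\kappa\cdot\log n\to c<\infty$, where $K=\infty$ is allowed,*

$$\theta^\star(d,\kappa,K)\to\min\{\pi,c/\pi\}.$$

*The same limit holds over acyclic SEMs.*

In particular, there are acyclic SEMs with heterogeneity at most $1+\pi^2/\log d$ whose angles tend to $\pi$. By Proposition 2.1, they admit linear classifiers with $\Delta{\rm OT}=0$ and $\Delta{\rm CF}\to1$. They also admit perfectly and fairly predictable labels on which exact matching forces the error to tend to $1/2$. The proofs are in Sections B.4 and B.5.

### 3.4 Closely related approaches

**Mean squared error** Transport maps are usually compared in $L^2$. That criterion misses the effect above. With heterogeneity $\kappa$, in every dimension,

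$$\mathbb E\|\mathbf T^{\rm OT}(\mathbf X_0)-\mathbf T^{\rm CF}(\mathbf X_0)\|^2\le4\tau^2\operatorname{tr}\Sigma_1,\qquad \tau=\frac{\kappa-1}{\kappa+1}.$$

To see this, let $\bar\lambda$ be the harmonic mean of the two extreme scale factors. The polar factor $O$ maximizes $\operatorname{tr}(Q^\top\Lambda G)$ over orthogonal $Q$, so

$$\|M\Lambda O-\bar\lambda M\|_F\le\|M\Lambda-\bar\lambda M\|_F\le\tau\|M\Lambda\|_F .$$

The triangle inequality gives the claim. Thus the relative error of the map can tend to zero while almost every decision is reversed.

**Standardization** An orthogonal change of the features gives another SEM, possibly cyclic, with the same $G$ and $\Lambda$. Some such change makes all pooled feature variances equal. Standardizing the features separately therefore does not improve the worst case over all admissible $A$.

**Whitening** Changing the cost to $(\mathbf x-\mathbf y)^\top\Sigma_0^{-1}(\mathbf x-\mathbf y)$ removes the discrepancy for every $\Lambda$. In the coordinates $M^{-1}\mathbf x$, this cost is Euclidean and $\mathbf T^{\rm CF}$ has linear part $\Lambda$. Hence $\mathbf T^{\rm CF}$ is optimal, by the criterion in Section A.1. The underlying simultaneous diagonalization is familiar in causal discovery (Rothenhäusler et al., 2015).

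## 4 CONCLUDING REMARKS

In linear Gaussian SEMs with shared coefficients, the counterfactual guarantee of Euclidean OT matching degrades at the rate $c_d\log\kappa$, and the constant $c_d$ cannot be reduced. Complete failure near $\kappa=1$ requires extreme ill-conditioning, and whitening prevents it. Our results concern the population map and do not cover estimation error. For more than two distinct scale factors, we have not closed the cubic gap in Theorem 3.3.

## REFERENCES

Anonymous. Fairness through matching for better group fairness. Manuscript under double-blind review, n.d.

E. Black, S. Yeom, and M. Fredrikson. FlipTest: Fairness testing via optimal transport. *Conference on Fairness, Accountability, and Transparency*, 2020.

A. Charpentier, E. Flachaire, and E. Gallic. Optimal transport for counterfactual estimation: A method for causal inference. arXiv:2301.07755, 2023.

D. N. Clark. One dimensional perturbations of restricted shifts. *J. Analyse Math.*, 25, 1972.

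E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.*, 37, 1988.

L. De Lara and L. Ganassali. What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027, 2025.

L. De Lara, A. González-Sanz, N. Asher, L. Risser, and J.-M. Loubes. Transport-based counterfactual models. *JMLR*, 25, 2024.

I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

A. Horn and R. Steinberg. Eigenvalues of the unitary part of a matrix. *Pacific J. Math.*, 9, 1959.

W. Kahan. Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proc. AMS*, 39, 1973.

K. Kim, I. Kong, J. Lee, M. Chae, S. Park, and Y. Kim. Fairness through matching. arXiv:2501.02793, 2025.

M. Knott and C. S. Smith. On the optimal mapping of distributions. *J. Optim. Theory Appl.*, 43, 1984.

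M. J. Kusner, J. Loftus, C. Russell, and R. Silva. Counterfactual fairness. *NeurIPS*, 2017.

R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT*, 37, 1997.

R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 14, 1993.

A. Pokrzywa. Spectra of operators with fixed imaginary parts. *Proc. AMS*, 81, 1981.

D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.

## A THEORETICAL TOOLS

### A.1 Basic facts

An affine map with symmetric positive definite linear part is the OT map from a nondegenerate Gaussian to its image (Knott & Smith, 1984).

For a unitary $U$, the least eigenvalue of $(U+U^*)/2$ is $\cos\angle U$. Hence

$$\angle U=\max_{\|x\|=1}\arccos\operatorname{Re}(x^*Ux),$$

and $x$ can be taken real when $U$ is real. In other words, $\angle U$ is the largest geodesic distance through which $U$ moves a point of the sphere. It follows that

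$$\angle(UV)\le\angle U+\angle V,\qquad \angle U\le\tfrac\pi2\|U-I\|,\qquad \angle U_1\le\int_0^1\|\dot U_t\|\,dt,$$

where the last inequality holds for any smooth unitary path with $U_0=I$.

### A.2 Technical lemmas

**Lemma A.1** (Location of roots). *Let $\kappa>1$ and $w_1,\dots,w_d\ge0$, with $w=\max_jw_j>0$. Put*

$$\chi(z)=\kappa\prod_j(z-w_j)+\prod_j(z+w_j).$$

*The real roots of $\chi$ lie in $[0,w)$. The roots in the upper half-plane are simple. They can be labelled by distinct integers $l\in[1,d/2]$ so that the root $\xi$ with label $l$ satisfies*

$$0<-\operatorname{Arg}(w^2-\xi^2)\le\vartheta_l .$$

*Proof.* A nonzero root satisfies $\prod_j\frac{\xi-w_j}{\xi+w_j}=-1/\kappa$. Taking moduli gives $\operatorname{Re}\xi>0$. Since $\chi>0$ on $[w,\infty)$, the first claim follows.

On the open first quadrant, define

$$L(z)=\sum_j\operatorname{Log}\frac{z-w_j}{z+w_j},\qquad\text{so that}\qquad L'(z)=\sum_j\frac{2w_j}{z^2-w_j^2}.$$

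Here $\operatorname{Im}L'<0$. Integration along segments shows that $L$ is injective. Also, the zeros of $\kappa e^L+1$ are simple.

Fix a root $\xi$ in this quadrant and write

$$\frac{\xi-w_j}{\xi+w_j}=e^{-2t_j+2i\alpha_j},\qquad t_j\ge0,\quad 0\le\alpha_j<\pi/2 .$$

The root equation says that

$$\frac1d\sum_jt_j=\frac{\log\kappa}{2d},\qquad \frac1d\sum_j\alpha_j=\phi_l$$

for an integer $l\in[1,d/2]$. By injectivity of $L$, distinct roots have distinct labels $l$.

Let $\psi=-\operatorname{Arg}(w^2-\xi^2)\in(0,\pi)$ and $b=\tan(\psi/2)$. If $w_j>0$, then $\xi=w_j\coth(t_j-i\alpha_j)$, so $w_j^2-\xi^2=w_j^2/\sin^2(\alpha_j+it_j)$. Moving a point of the lower half-plane to the right decreases the absolute value of its argument. Therefore

$$\psi\le-\operatorname{Arg}(w_j^2-\xi^2)=2\arctan(\tanh t_j\cot\alpha_j),$$

that is, $\alpha_j\le\arctan(b^{-1}\tanh t_j)$. The last inequality also holds if $w_j=0$, since then $t_j=\alpha_j=0$. The function $t\mapsto\arctan(b^{-1}\tanh t)$ is concave on $[0,\infty)$, so Jensen's inequality gives

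$$\phi_l\le\arctan\Big(b^{-1}\tanh\frac{\log\kappa}{2d}\Big).$$

This rearranges to $\psi\le\vartheta_l$. □

**Lemma A.2** (Realization by an acyclic SEM). *Let $C=U\Lambda$ be the polar decomposition of a real upper triangular matrix with positive diagonal and condition number at most $\kappa$. Let $0<\varepsilon\le1/(10\kappa d)$. There is an acyclic SEM $\mathsf M$ whose scale factors are the eigenvalues of $\Lambda$, whose covariance $\Sigma_0$ has condition number $\varepsilon^{1-d}$, and which satisfies*

$$|\theta(\mathsf M)-\angle U|\le2\pi\kappa d\varepsilon .$$

*Proof.* Let $G=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{d-1})$, let $O$ be the polar factor of $\Lambda G$, and put $W=O^\top\Lambda$. Since $WG$ is symmetric positive definite, $W_{jj}>0$ and $W_{jl}=\varepsilon^{j-l}W_{lj}$. Summing over subdiagonals shows that the strictly lower triangular part of $W$ has norm at most $2\varepsilon\|\Lambda\|$. Hence the orthogonal matrix $Q=O^\top U^\top=WC^{-1}$ is within $\eta=2\kappa\varepsilon$ of an upper triangular matrix with positive diagonal.

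For each $r<d$, the block of $Q$ with rows $>r$ and columns $\le r$ has squared Frobenius norm at most $d\eta^2$. By orthogonality, the opposite block has the same Frobenius norm. The off-diagonal part of $Q$ therefore has Frobenius norm at most $\sqrt2\,d\eta$. Thus $Q_{jj}^2\ge1-2d^2\eta^2$, while $Q_{jj}\ge-\eta$. As $d\eta\le1/5$, we get $Q_{jj}>0$ and $\|Q-I\|\le2d\eta$. Consequently,

$$|\angle O-\angle U|\le\angle Q\le2\pi\kappa d\varepsilon .$$

Conjugate $G$ and $\Lambda$ by one orthogonal matrix to make $\Lambda$ diagonal. This preserves $\angle O$. By Cholesky factorization in reverse order, $G=M^\top M$ with $M$ lower triangular and $M_{jj}>0$. Set

$$D_0^{1/2}=\operatorname{diag}(M_{jj}),\qquad A=I-D_0^{1/2}M^{-1},\qquad D_1=\Lambda^2D_0 .$$

Then $A$ is strictly lower triangular, and $\Sigma_0=MM^\top$ has the same eigenvalues as $G$. □

## B PROOFS OF MAIN THEOREMS

### B.1 Proof of Proposition 2.1

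The map $\mathbf x_0(\mathbf z)\mapsto\mathbf x_1(O\mathbf z)$ transports $\mathbf X_0$ to $\mathbf X_1$. Its linear part $T=M\Lambda OM^{-1}$ satisfies $M^\top TM=G\Lambda O=(O^\top\Lambda G)^\top$, which is symmetric positive definite. Hence the map is $\mathbf T^{\rm OT}$. With $g_s(\mathbf z)=f(\mathbf x_s(\mathbf z),s)$, we obtain

$$\Delta{\rm OT}(f)=\mathbb E|g_0(\mathbf Z)-g_1(O\mathbf Z)|,\qquad \Delta{\rm CF}(f)=\mathbb E|g_0(\mathbf Z)-g_1(\mathbf Z)|,$$

and therefore

$$\Delta{\rm CF}(f)\le\Delta{\rm OT}(f)+\mathbb E|g_1(O\mathbf Z)-g_1(\mathbf Z)|.\tag{1}$$

(a) Consider two halfspaces with equal offsets and unit normals at angle $\alpha$. On each centered circle in the plane of the normals, they cut out arcs that differ by a rotation through $\alpha$. Their symmetric difference thus has Gaussian measure at most $\alpha/\pi$, with equality for offset zero. So (1) gives the upper bound.

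For equality, choose a unit vector $u$ at angle $\theta$ from $O^\top u$. Continue along a great circle from $u$ through $O^\top u$ by the further angle $\min\{\pi\delta,\pi-\theta\}$, reaching $u_0$. Take $g_1=\mathbb I(u^\top\mathbf z>0)$ and $g_0=\mathbb I(u_0^\top\mathbf z>0)$.

(b) Let $y(\mathbf z)=\mathbb I(u^\top\mathbf z>0)$. The choice $g_0=g_1=y$ has zero error and $\Delta{\rm CF}=0$. The event $E=\{y(\mathbf Z)\ne y(O\mathbf Z)\}$ has probability $\beta=\arccos(u^\top Ou)/\pi$. If $\Delta{\rm OT}(f)\le\delta$, the triangle inequality gives $\beta\le2\,\mathbb P(f\ne Y)+\delta$.

Conversely, take $g_1=y$, and obtain $g_0$ by flipping $y$ on a subset of $E$ of probability $(\beta-\delta)_+$. This classifier is feasible and has error $(\beta-\delta)_+/2$. Finally, maximize over $u$.

(c) Expand $g_1=\sum_mh_m$ in Hermite components of degree $m$. On the $m$-th component, composition with $O$ is a unitary operator whose eigenvalues are products of $m$ eigenvalues of $O$. Since $|1-e^{it}|^2\le2|t|$,

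$$\mathbb E|g_1(O\mathbf Z)-g_1(\mathbf Z)|^2\le2\theta\sum_mm\,\mathbb Eh_m^2=2\theta\,\mathbb E\|\nabla g_1\|^2 .$$

Apply (1). □

### B.2 Proof of Theorem 3.2

The case $\kappa=1$ is immediate, so let $\kappa>1$.

**Part (a).** Replacing $C$ by $\kappa C^{-1}$ if necessary, assume $k\le d/2$. By Schur's theorem, we may assume that $C$ is upper triangular with positive diagonal.

Let $\mathcal O$ be the compact set of Hermitian matrices with eigenvalues $\kappa$ ($k$ times) and $1$ ($d-k$ times). By QR factorization, each $\Lambda\in\mathcal O$ determines a unique unitary $U(\Lambda)$ such that $U(\Lambda)\Lambda$ is upper triangular with positive diagonal. It depends smoothly on $\Lambda$. It suffices to bound

$$m(\kappa)=\max_{\Lambda\in\mathcal O}\angle U(\Lambda).$$

First suppose that $0<m(\kappa)<\pi$. Fix a maximizer $\Lambda$, and write $U=U(\Lambda)$ and $C=U\Lambda$. Choose a unit vector $v$ with $Uv=e^{i\theta}v$ and $|\theta|=m(\kappa)$. Let $R$ be the unique upper triangular matrix with real diagonal such that

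$$R+R^*=2vv^*.$$

Its diagonal entries are $w_j=|v_j|^2$.

*Step 1: $C$ commutes with $R$.* For a skew-Hermitian $X$, vary $\Lambda$ along $e^{tX}\Lambda e^{-tX}$. At $t=0$, write $\dot U=\Omega U$ with $\Omega$ skew-Hermitian. The function $\operatorname{Re}(v^*U(\cdot)v)$ is minimized at $\Lambda$, so $\operatorname{Re}(e^{i\theta}v^*\Omega v)=0$. Since $v^*\Omega v$ is imaginary and $\sin\theta\ne0$, we get $v^*\Omega v=0$.

The matrix

$$\dot CC^{-1}=\Omega+UXU^*-CXC^{-1}$$

is upper triangular with real diagonal, so $\operatorname{Im}\operatorname{tr}(R\dot CC^{-1})=0$. The trace of a product of two skew-Hermitian matrices is real, so $\operatorname{Im}\operatorname{tr}(R\Omega)=\operatorname{Im}(v^*\Omega v)=0$. Hence

$$\operatorname{Im}\operatorname{tr}\big((U^*RU-C^{-1}RC)X\big)=0\quad\text{for all skew-Hermitian }X.$$

Thus $C^{-1}RC$ has the same Hermitian part as $U^*RU$, namely $vv^*$. It is also upper triangular with real diagonal, so it equals $R$.

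*Step 2: a block triangular matrix.* By Step 1, $\Lambda R\Lambda^{-1}=U^*RU$, so this matrix too has Hermitian part $vv^*$. Use the subscripts $+$ and $-$ for the eigenspaces of $\Lambda$ with eigenvalues $\kappa$ and $1$. Then

$$R_{+-}+(R_{-+})^*=2v_+v_-^*=\kappa R_{+-}+\kappa^{-1}(R_{-+})^*,$$

which gives $R_{+-}=\frac2{\kappa+1}v_+v_-^*$. Therefore

$$N=R-\frac{2}{\kappa+1}vv^*$$

satisfies $N_{+-}=0$ and $N+N^*=2\tau vv^*$, where $\tau=\frac{\kappa-1}{\kappa+1}$.

The determinant $\det(z-R+t\,vv^*)$ is affine in $t$. It equals $\prod_j(z-w_j)$ at $t=0$ and $\det(z+R^*)=\prod_j(z+w_j)$ at $t=2$. Hence $\det(z-N)=\chi(z)/(\kappa+1)$, with $\chi$ as in Lemma A.1. The eigenvalues $\xi_1,\dots,\xi_k$ of $N_{++}$ are thus $k$ of the roots of $\chi$, counted with multiplicity.

*Step 3: a formula for the angle.* Let $w=\max_jw_j$. This is an eigenvalue of $R$ and is not a root of $\chi$. Since $C$ and $R$ commute, there is $x\ne0$ with $Rx=wx$ and $Cx=\nu x$, where $\nu>0$. We have $|v^*x|^2=\operatorname{Re}(x^*Rx)>0$, so we can normalize $v^*x=1$.

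The $+$ block of the equation $Rx=wx$ reads $(w-N_{++})x_+=\frac2{\kappa+1}v_+$. Using $v^*C=e^{i\theta}v^*\Lambda$ and the matrix determinant lemma, we obtain

$$\begin{aligned}\nu e^{-i\theta}=v^*\Lambda x&=1+(\kappa-1)v_+^*x_+=1+2\tau\,v_+^*(w-N_{++})^{-1}v_+\\&=\frac{\det(w+N_{++}^*)}{\det(w-N_{++})}=\prod_{r=1}^k\frac{|w+\xi_r|^2}{w^2-\xi_r^2}.\end{aligned}$$

So $\theta$ is congruent modulo $2\pi$ to $\sum_r\operatorname{Arg}(w^2-\xi_r^2)$. Because $|\theta|<\pi$,

$$|\theta|\le\Big|\sum_{r=1}^k\operatorname{Arg}(w^2-\xi_r^2)\Big|.$$

*Step 4: conclusion.* By Lemma A.1, real roots contribute zero to this sum. Roots in the upper half-plane contribute negative terms. They have distinct labels and $\vartheta_l$ decreases in $l$, so these terms have total size at most $\vartheta_1+\dots+\vartheta_k$. By conjugation, roots in the lower half-plane contribute positive terms with the same bound. Hence $m(\kappa)\le\Theta_{d,k}(\kappa)$.

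The case $m(\kappa)=0$ is trivial. Finally, suppose $m(\kappa)=\pi>\Theta_{d,k}(\kappa)$. Since $m$ is continuous and $m(1)=0$, some $\kappa'<\kappa$ has $\Theta_{d,k}(\kappa)<m(\kappa')<\pi$. This contradicts the case already proved, because $\Theta_{d,k}$ is increasing.

**Part (b).** Let $\rho=\kappa^{1/d}$ and $\zeta_l=e^{i\pi(2l-1-k)/d}$ for $1\le l\le d$. Define

$$p(z)=\prod_{l\le k}(1-\bar\zeta_lz),\qquad q(z)=\prod_{l>k}(1-\bar\zeta_lz).$$

Then $p(z)q(z)=1+(-1)^kz^d$. Both polynomials are real, since $\{\zeta_1,\dots,\zeta_k\}$ is closed under conjugation.

Identify $\mathbb R^d$ with the real polynomials of degree less than $d$. The Euclidean norm is then the $L^2$ norm on the unit circle. For $r>0$, let

$$V(r)=\{p(rz)h(z):\deg h<d-k\},\qquad V'(r)=\{q(z/r)h(z):\deg h<k\}.$$

These subspaces are orthogonal complements. Indeed, $V(r)$ consists of the polynomials vanishing at $\zeta_l/r$ for $l\le k$. After complexification, evaluation at $\zeta_l/r$ is the inner product with

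$$\sum_{j<d}(\bar\zeta_lz/r)^j=\frac{p(z/r)\,q(z/r)}{1-\bar\zeta_lz/r},$$

and these $k$ independent polynomials span the complexification of $V'(r)$.

Let $C$ be multiplication by $\rho^kp(z/\rho)q(\rho z)$ modulo $z^d$. In the basis $z^{d-1},\dots,z,1$, it is upper triangular with diagonal $\rho^k$. Since $p(rz)q(rz)\equiv1$ modulo $z^d$, it acts on $V(\rho)$ and $V'(\rho)$ by

$$p(\rho z)h\mapsto\rho^kp(z/\rho)h,\qquad q(z/\rho)h\mapsto\rho^kq(\rho z)h .$$

For $|u|=1$ we have $|1-\rho u|=\rho|1-u/\rho|$. The first map is therefore an isometry onto $V(1/\rho)$, and the second is $\kappa$ times an isometry onto $V'(1/\rho)$. So $C$ has the required singular values, and its polar factor $U$ equals $C$ on $V(\rho)$ and $C/\kappa$ on $V'(\rho)$.

Let $z_0=e^{-i\pi k/d}$. Then $p(rz_0)q(rz_0)=1+r^d$, which gives

$$\rho^k\frac{p(z_0/\rho)}{p(\rho z_0)}=\frac{\rho^k}{\kappa}\,\frac{q(\rho z_0)}{q(z_0/\rho)}=:\omega .$$

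Thus $(Uh)(z_0)=\omega\,h(z_0)$ on both subspaces, and $\omega$ is an eigenvalue of $U$. With $t=\frac{\log\kappa}{2d}$,

$$\omega=\prod_{l\le k}\frac{e^{2t}-e^{-2i\phi_l}}{1-e^{2t-2i\phi_l}}=\prod_{l\le k}\frac{\sin(\phi_l-it)}{\sin(\phi_l+it)}=e^{-i\Theta_{d,k}(\kappa)}.$$

As $U$ is real, $\bar\omega$ is an eigenvalue too. □

### B.3 Proof of Theorem 3.1

For every SEM, $O^\top\Lambda=(O^\top\Lambda G)G^{-1}$ is a product of two positive definite matrices, so its eigenvalues are positive. Its polar factor is $O^\top$, and its singular values are the scale factors. After division by $\lambda$, Theorem 3.2(a) gives $\theta(\mathsf M)\le\Theta_{d,k}(\kappa')\le\Theta_{d,k}(\kappa)$.

Conversely, choose $\kappa'\le\kappa$ with $\Theta_{d,k}(\kappa')=\min\{\pi,\Theta_{d,k}(\kappa)\}$. Apply Lemma A.2 to the matrix of Theorem 3.2(b) with ratio $\kappa'$, and let $\varepsilon\to0$. □

### B.4 Proof of Theorem 3.3

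Write $\Lambda=\lambda_d\Lambda_{d-1}\cdots\Lambda_1$, where $\Lambda_k$ equals $\lambda_k/\lambda_{k+1}$ on the coordinates of the $k$ largest factors and $1$ on the others. Pass to an orthonormal basis in which $O^\top\Lambda$ is upper triangular. Let $Q_k$ be the orthogonal factor of $\Lambda_k\cdots\Lambda_1$ in the QR factorization with positive diagonal. Then $Q_0=I$ and $Q_{d-1}=O$.

The matrix $Q_k^\top\Lambda_kQ_{k-1}$ is upper triangular with positive diagonal. Hence the similar matrix $Q_{k-1}Q_k^\top\Lambda_k$ has positive eigenvalues, and Theorem 3.2(a) gives

$$\angle(Q_{k-1}Q_k^\top)\le\Theta_{d,k}(\lambda_k/\lambda_{k+1}).$$

The product of these rotations is $O^\top$, so subadditivity proves the first inequality. The second follows from $\Theta_{d,k}(\kappa)\le c_d\log\kappa$, which holds because $\arctan x\le x$ and $\tanh x\le x$ for $x\ge0$.

For the lower bound, let $t=\frac{\log\kappa}{2d}$ and $x=\cot\phi$ with $0<\phi<\pi/2$. Then

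$$\arctan(x\tanh t)\ge xt-\frac{(x+x^3)t^3}{3},\qquad x+x^3=\frac{\cos\phi}{\sin^3\phi}\le\phi^{-3}.$$

The last step uses $(\sin\phi/\phi)^3\ge(1-\phi^2/6)^3\ge1-\phi^2/2+\phi^4/24\ge\cos\phi$. Summing over $l\le d/2$ gives

$$\Theta_{d,\lfloor d/2\rfloor}(\kappa)\ge c_d\log\kappa-\frac{2(\log\kappa)^3}{3\pi^3}\sum_{l\ge1}\frac1{(2l-1)^3}\ge c_d\log\kappa-\frac{(\log\kappa)^3}{40}.\tag{2}$$

Theorem 3.1 completes the proof. □

### B.5 Proof of Theorem 3.4

**Upper bound.** Assume $\kappa>1$, since otherwise $O=I$. Multiplying $\Lambda$ by a positive scalar does not change $O$, so write $\Lambda=e^H$ with $\|H\|\le\frac12\log\kappa$. For $0\le t\le1$, let $e^{tH}G=P_tO_t$ with $P_t$ positive definite and $O_t$ orthogonal. Then $O_0=I$ and $O_1=O$. The condition number of $P_t$ is at most $e^\ell$, where $\ell=\log(\kappa K)$.

Put $\Omega=\dot O_tO_t^\top$ and $P=P_t$. Differentiation gives $HP=\dot P+P\Omega$. Subtracting the transpose gives $HP-PH=P\Omega+\Omega P$. In an eigenbasis of $P$, with eigenvalues $e^{s_j}$, this reads

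$$\Omega_{jl}=\tanh\Big(\frac{s_l-s_j}2\Big)H_{jl}.$$

The identity $\tanh(x/2)=2\int_0^\infty\frac{\sin xy}{\sinh\pi y}\,dy$ now yields

$$\Omega=\int_0^\infty\frac{P^{-iy}HP^{iy}-P^{iy}HP^{-iy}}{i\sinh\pi y}\,dy .$$

Since $\|[\log P,H]\|\le\ell\|H\|$, the numerator has norm at most $2\|H\|\min\{1,\ell y\}$. Splitting the integral at $1/\ell$ gives

$$\|\Omega\|\le\frac{\log\kappa}{\pi}\Big(1+\log\coth\frac{\pi}{2\ell}\Big)\le\frac{\log\kappa}{\pi}\big(1+\log(1+\ell)\big).$$

Integration over $t$ proves the first claim. Using this bound when $n=\log K$, and Theorem 3.3 when $n=d$, gives $\limsup\theta^\star(d,\kappa,K)\le\min\{\pi,c/\pi\}$.

**Lower bound.** Let $d'=\lfloor n/(2\log n)\rfloor$ and $k=\lfloor d'/2\rfloor$. Since $\kappa\to1$ and $\log d'\sim\log n$, inequality (2) and the bound $\Theta_{d',k}(\kappa)\le c_{d'}\log\kappa$ give $\Theta_{d',k}(\kappa)\to c/\pi$.

Use the construction of Section B.3 in dimension $d'$ with $\varepsilon=(d')^{-2}$, which is admissible for large $n$. The error in Lemma A.2 is at most $2\pi\kappa/d'$, which tends to zero. The condition number is at most $(d')^{2d'}\le e^n\le K$.

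Finally, append $d-d'$ independent features. Give each a variance in group $0$ equal to an existing eigenvalue of $\Sigma_0$, and an existing scale factor. The angle, heterogeneity and condition number are unchanged. The resulting SEMs are acyclic, and their angles tend to $\min\{\pi,c/\pi\}$. □
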